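\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\Y}{\mathfrak{Y}}
\newcommand{\Z}{\mathfrak{Z}}
\newcommand{\lo}[1]{#1^{\LL}}
\newcommand{\up}[1]{#1^{\UU}}
\newcommand{\AL}{A^{\LL}}
\newcommand{\AU}{A^{\UU}}
\newcommand{\leqp}{\leq_p}
\newcommand{\St}{\mathit{St}}
\newcommand{\WF}{\mathit{WF}}
\DeclareMathOperator{\glb}{glb}
\DeclareMathOperator{\lub}{lub}

\title{A Short Proof of the Stable Revision Theorem\\
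for Refined Approximation Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximation Fixpoint Theory (AFT) obtains the stable and well-founded
semantics of non-monotonic formalisms from a stable revision operator.
Vanbesien, Bogaerts and Denecker extended consistent AFT from intervals to
more refined approximations. Their main theorem says that the reliable and
prudent approximants form a chain-complete poset on which stable revision
is well-defined, increasing and monotone. We give a short proof whose only
external ingredient is the Knaster--Tarski theorem for chain-complete
posets. We keep their requirement that the bounds of an approximant are
ordered and tighten as precision grows. Of their four interlattice
properties we use only two, and we do not use bounded completeness of the
space of lower bounds. Neither of the two remaining properties can be
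deleted from our assumptions.
\end{abstract}

\section{Introduction}

Approximation Fixpoint Theory (AFT) goes back to \citet{DMT00}. It studies
a non-monotone operator through an \emph{approximator}, which acts on
approximations and is monotone with respect to their precision. From the
approximator one builds the \emph{stable revision operator}, which
recomputes each bound of an approximation as a least fixpoint while the
other bound is held fixed. Stable and well-founded semantics are defined
through the fixpoints of this operator. In \emph{consistent} AFT a lower
bound must stay below its upper bound, so it takes a theorem to show that
stable revision makes sense and can be iterated. We call it the
\emph{stable revision theorem}.

\paragraph{Consistent AFT and Its Extensions}
\citet{DMT02,DMT04} proved this theorem for intervals in a complete
lattice. \citet{CRS18} extended it to pairs whose components come from two
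different complete lattices, linked by \emph{interlattice properties};
\citet{Pan24} formalized proofs of that extension. \citet{VBD25} went on
to \emph{approximation frameworks}, where an approximation is an abstract
object that can be decomposed into bounds and recomposed from them. These
include \emph{flowers}, whose upper bounds are antichains. The stable
revision theorem for approximation frameworks is their main result
(their Theorem~3), and it is the subject of this paper.

\paragraph{Motivating Example from Flowers}
The interval proof repeatedly treats an upper bound $d$ as a lower bound
and evaluates the approximator at $(d,d)$. It also reads the bounds of
$(l,u)$ as $l$ and $u$. Both steps fail in refined spaces.

\begin{example}[From \citealp{VBD25}, Section~3]
Take the poset $\{\bot,x,y\}$ with $x$ and $y$ incomparable. The flower
consisting of all three elements has upper bound $\{x,y\}$, which cannot
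serve as a lower bound. Moreover, recomposing the lower bound $x$ with
$\{x,y\}$ gives the flower $\{x\}$, whose upper bound is no longer
$\{x,y\}$.
\end{example}

\citet{VBD25} control such spaces with four interlattice properties. Two
of them, the Weak and the Abstract Interlattice Lub Property, govern joins
of lower bounds that need not be comparable. The Abstract property is
presented there as the one needed for monotonicity.

\paragraph{Our Contributions}
We prove the theorem without ever joining incomparable lower bounds. The
method is to look at the \emph{set} of lower bounds between given limits.
Such a set is always chain-complete, so a monotone map that preserves it
has a fixpoint in it. In Section~\ref{sec:fix} this observation yields the
existence of the revised lower bound and one inequality between revised
bounds. Section~\ref{sec:main} deduces the theorem, with that inequality
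supplying both consistency and monotonicity. The Weak and Abstract
properties play no part, and neither does bounded completeness. The
convergence of well-founded inductions follows in a few more lines.
Section~\ref{sec:assumptions} examines the assumptions that remain. One of
them is Requirement~3 of \citet{VBD25}, that bounds are ordered and tighten
with precision. Their formal definition leaves it implicit, and the
theorem is false without it.

The closest earlier argument is that of \citet[Section~3]{DMT02}. For
intervals, the inequality just mentioned occurs in the proof of their
Proposition~3.4, and our concluding verifications follow theirs. They
prove consistency and this inequality separately, each through a pair
$(x,x)$, and they compare revised lower bounds in three places. We prove
the inequality once, compare once, and need no pairs $(x,x)$. The proofs
of \citet{VBD25} are deferred to supplementary material that we have not
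seen, so our comparison with that paper rests on its main text. We begin
with the definitions, in Section~\ref{sec:prel}.

\section{Preliminaries}\label{sec:prel}

A \emph{cpo} is a poset in which every chain, including the empty one, has
a least upper bound ($\lub$). It is \emph{bounded-complete} if all
non-empty subsets have a greatest lower bound ($\glb$). Let $f$ be a map
from a subset of a poset into that poset. An element $x$ of the domain of
$f$ is a \emph{pre-fixpoint} if $f(x)\leq x$, and a \emph{fixpoint} if
$f(x)=x$. We call $f$ \emph{increasing} if $x\leq f(x)$ throughout its
domain. We use one result without proof.

\begin{theorem}[Knaster--Tarski theorem for cpos;
\citealp{Tarski55,Mar76}]\label{thm:KT}
A monotone map from a cpo to itself has a least fixpoint, which is also
its least pre-fixpoint.
\end{theorem}

Apart from the term \emph{basic framework}, the notions below are those of
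\citet{VBD25}. Fix a poset $\langle\LL\cup\UU,\preceq\rangle$ with least
element $\bot\in\LL$ and greatest element $\top\in\UU$. The elements of
$\LL$ serve as lower bounds and those of $\UU$ as upper bounds.

\begin{definition}[Composition poset]\label{def:comp}
A \emph{composition poset} is a poset $\langle\BB,\leqp\rangle$ of
\emph{approximants}, with maps $\X\mapsto\lo\X\in\LL$ and
$\X\mapsto\up\X\in\UU$ and a partial \emph{recomposition} map
$(\cdot,\cdot)\colon\LL\times\UU\to\BB$, such that for all
$l,l'\in\LL$, $u,u'\in\UU$ and $\X,\Y\in\BB$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(C1)] if $l\preceq u$, then $(l,u)$ is defined;
\item[(C2)] if $(l,u)$ is defined, then $l\preceq\lo{(l,u)}$ and
  $\up{(l,u)}\preceq u$;
\item[(C3)] if $l\preceq l'\preceq u'\preceq u$, then
  $(l,u)\leqp(l',u')$;
\item[(C4)] $\X=(\lo\X,\up\X)$;
\item[(C5)] if $\X\leqp\Y$, then
  $\lo\X\preceq\lo\Y\preceq\up\Y\preceq\up\X$.
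\end{itemize}
\end{definition}

Conditions (C1)--(C4) are Definition~8 of \citet{VBD25}, with its two
monotonicity clauses merged into (C3). Condition (C5) is their
Requirement~3; Example~\ref{ex:C5} shows that it has to be read as part of
the definition. By (C1), (C2) and (C5), $(l,u)$ is defined exactly when
$l\preceq u$.

\begin{definition}[Basic framework, approximation framework]
A \emph{basic framework} is a tuple $\langle\LL,\UU,\BB,\preceq\rangle$
in which $\LL$ is a cpo, $\UU$ is a complete lattice, $\BB$ is a
composition poset, and the following hold.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{Chain Interlattice Lub Property:} if $u\in\UU$ is above every
  element of a chain $S\subseteq\LL$, then $\lub_\LL(S)\preceq u$.
\item \emph{Interlattice Glb Property:} if $l\in\LL$ is below every
  element of $S\subseteq\UU$, then $l\preceq\glb_\UU(S)$.
\end{itemize}
It is an \emph{approximation framework} if, in addition, $\LL$ is
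bounded-complete and the following hold.
\begin{itemize}\setlength{\itemsep}{0pt}
\item \emph{Weak Interlattice Lub Property:} for $\X\in\BB$ and $l\in\LL$
  with $l\preceq\up\X$, the element $\lub_\LL\{\lo\X,l\}$ exists and is
  below $\up\X$.
\item \emph{Abstract Interlattice Lub Property:} if $S\subseteq\BB$ is
  non-empty and $\up\X=u$ for all $\X\in S$, then $S$ has a least upper
  bound $\Z$, with $\up\Z=u$ and $\lo\Z=\lub_\LL\{\lo\X\mid\X\in S\}$.
\end{itemize}
\end{definition}

An \emph{approximator} is a $\leqp$-monotone map $A\colon\BB\to\BB$. For
$l\preceq u$ we write $\AL(l,u)$ and $\AU(l,u)$ for the lower and upper
bound of the approximant $A(l,u)$.

\begin{definition}[Stable revision]
The \emph{lower operator} of $\X\in\BB$ is $\AL(\cdot,\up\X)$, with domain
$\{l\in\LL\mid l\preceq\up\X\}$. Its \emph{upper operator} is
$\AU(\lo\X,\cdot)$, with domain $\{u\in\UU\mid\lo\X\preceq u\}$. Their
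least fixpoints, when they exist, are denoted $\St^1(\X)$ and $\St^2(\X)$.
The \emph{stable revision} of $\X$ is
$\St(\X)=(\St^1(\X),\St^2(\X))$, when this is defined.
\end{definition}

An approximant $\X$ is \emph{reliable} if $\X\leqp A(\X)$, and
\emph{prudent} if $\lo\X\preceq\St^1(\X)$. We write $\RR$ for the set of
approximants that are both.

\section{Fixpoints Between Bounds}\label{sec:fix}

In this section and the next, $A$ is an approximator on a basic framework.
We first collect the rules for calculating with bounds.

\begin{lemma}\label{lem:rules}
Let $l\in\LL$ and $u,v\in\UU$ with $l\preceq u$ and $l\preceq v$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] For $\Y\in\BB$, we have $(l,u)\leqp\Y$ iff $l\preceq\lo\Y$ and
  $\up\Y\preceq u$.
\item[(b)] $\AL$ is monotone in its first argument and antimonotone in its
  second. For $\AU$ the roles are reversed.
\item[(c)] $\AL(l,u)\preceq\AU(l,v)$.
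\end{itemize}
\end{lemma}

\begin{proof}
In (a), the forward direction is (C2) followed by (C5). Conversely,
$l\preceq\lo\Y\preceq\up\Y\preceq u$ gives $(l,u)\leqp\Y$ by (C3) and
(C4). For (b), apply (C3), the monotonicity of $A$, and (C5). For (c), put
$w=\glb_\UU\{u,v\}$. The Interlattice Glb Property gives $l\preceq w$, so
$\AL(l,u)\preceq\AL(l,w)\preceq\AU(l,w)\preceq\AU(l,v)$ by (b) and (C5).
\end{proof}

We use (b) and (C1)--(C5) freely from now on. For $a\in\LL$ and
$S\subseteq\LL\cup\UU$, put
\[
  [a,S]=\{l\in\LL\mid a\preceq l,\text{ and }l\preceq s
  \text{ for all }s\in S\}.
\]
This set need not have a greatest element. The next lemma lets us do
without one.

\begin{lemma}\label{lem:trap}
If $a$ is below every element of $S$, then every monotone map from $[a,S]$
to itself has a fixpoint.
\end{lemma}

\begin{proof}
The set $[a,S]$ has least element $a$. The $\lub$ in $\LL$ of a non-empty
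chain in $[a,S]$ is below each $s\in S$: by definition if $s\in\LL$, and
by the Chain Interlattice Lub Property if $s\in\UU$. So $[a,S]$ is a cpo,
and Theorem~\ref{thm:KT} applies.
\end{proof}

Our first application is that the revised bounds exist.

\begin{prop}\label{prop:exist}
Let $\X$ be reliable.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(a)] $\St^2(\X)$ exists and is the least pre-fixpoint of the upper
  operator. Moreover, $\St^2(\X)\preceq\up\X$.
\item[(b)] $\St^1(\X)$ exists and is the least pre-fixpoint of the lower
  operator.
\item[(c)] If $\Y$ is reliable and $\X\leqp\Y$, then
  $\St^1(\X)\preceq\St^1(\Y)$.
\end{itemize}
\end{prop}

\begin{proof}
Put $a=\lo\X$ and $b=\up\X$. Reliability gives $a\preceq\AL(a,b)$ and
$\AU(a,b)\preceq b$.

(a) By the Interlattice Glb Property, $\{u\in\UU\mid a\preceq u\}$ is
closed under all $\glb$s in $\UU$, so it is a complete lattice. The upper
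operator preserves it, since $a\preceq\AL(a,b)\preceq\AU(a,u)$ by
Lemma~\ref{lem:rules}(c). Apply Theorem~\ref{thm:KT}, and note that $b$ is
a pre-fixpoint.

(b) For $l\in[a,\{b\}]$ we have $\X\leqp A(\X)\leqp A(l,b)$, hence
$\AL(l,b)\in[a,\{b\}]$. By Lemma~\ref{lem:trap}, the set $P$ of
pre-fixpoints of the lower operator is non-empty. Therefore $[\bot,P]$
lies in the domain of that operator. It is also preserved, since
$\AL(l,b)\preceq\AL(p,b)\preceq p$ for $l\in[\bot,P]$ and $p\in P$. So
Lemma~\ref{lem:trap} gives a fixpoint below every pre-fixpoint.%
\footnote{Restricting to the elements below all pre-fixpoints is a
standard device from proofs of Theorem~\ref{thm:KT}.}

(c) Put $e=\St^1(\Y)$. Then $e\preceq\up\Y\preceq b$ and
$\AL(e,b)\preceq\AL(e,\up\Y)=e$. Now apply (b).
\end{proof}

The second application is the key inequality. Informally, an upper bound
found by stable revision is respected by all lower bounds found later.

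\begin{prop}\label{prop:key}
If $\X,\Y\in\RR$ and $\X\leqp\Y$, then $\St^1(\Y)\preceq\St^2(\X)$.
\end{prop}

\begin{proof}
Put $a=\lo\X$, $v=\up\Y$, $c=\St^1(\Y)$ and $d=\St^2(\X)$. Then
$a\preceq d$ and, as $\Y$ is prudent, $a\preceq\lo\Y\preceq c\preceq v$.
For $l\in[a,\{c,d\}]$, the reliability of $\X$ and
Lemma~\ref{lem:rules}(c) give, respectively,
\begin{gather*}
  a\preceq\AL(a,\up\X)\preceq\AL(l,v)\preceq\AL(c,v)=c,\\
  \AL(l,v)\preceq\AU(l,d)\preceq\AU(a,d)=d.
\end{gather*}
So the lower operator of $\Y$ preserves $[a,\{c,d\}]$, and by
Lemma~\ref{lem:trap} it has a fixpoint below $d$. Hence its least fixpoint
$c$ is below $d$.
\end{proof}

\section{The Stable Revision Theorem}\label{sec:main}

One feature of refined spaces remains to be handled: the lower bound of
$(l,u)$ may exceed $l$. For a reliable approximant, this does not affect
prudence.

\begin{lemma}\label{lem:prudent}
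If $\Z=(l,u)$ is reliable and $l\preceq\St^1(\Z)$, then $\Z\in\RR$.
\end{lemma}

\begin{proof}
Put $e=\St^1(\Z)$. From $l\preceq e\preceq\up\Z\preceq u$ we get
$\Z\leqp(e,\up\Z)$, so $\Z\leqp A(\Z)\leqp A(e,\up\Z)$. Taking lower
bounds, $\lo\Z\preceq\AL(e,\up\Z)=e$.
\end{proof}

Every approximation framework is a basic framework, so the following
contains Theorem~3 of \citet{VBD25}.

\begin{theorem}\label{thm:main}
Let $A$ be an approximator on a basic framework, and let $\RR$ be the set
of reliable and prudent approximants. Then $\langle\RR,\leqp\rangle$ is a
cpo with least element $(\bot,\top)$, and its chains have the same least
upper bounds in $\RR$ as in $\BB$. Moreover, $\St$ is defined on all of
$\RR$, maps $\RR$ into itself, and is increasing and monotone there.
\end{theorem}

\begin{proof}
\emph{$\RR$ is a cpo.} Let $S\subseteq\RR$ be a chain. Put
$l=\lub_\LL\{\lo\X\mid\X\in S\}$ and $u=\glb_\UU\{\up\X\mid\X\in S\}$. Any
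$\X,\Y\in S$ are comparable, so $\lo\X\preceq\up\Y$. The Interlattice Glb
Property gives $\lo\X\preceq u$, and the Chain Interlattice Lub Property
then gives $l\preceq u$. By Lemma~\ref{lem:rules}(a), $\Z=(l,u)$ is the
least upper bound of $S$ in $\BB$. Every $\X\in S$ satisfies
$\X\leqp A(\X)\leqp A(\Z)$, so $\Z$ is reliable. Every $\X\in S$ also
satisfies $\lo\X\preceq\St^1(\X)\preceq\St^1(\Z)$, by
Proposition~\ref{prop:exist}(c). Thus $l\preceq\St^1(\Z)$, and $\Z\in\RR$
by Lemma~\ref{lem:prudent}. The empty chain yields $(\bot,\top)$.

\emph{$\St$ is well-defined and increasing.} Let $\X\in\RR$, and put
$a=\lo\X$, $b=\up\X$, $c=\St^1(\X)$ and $d=\St^2(\X)$. Prudence,
Proposition~\ref{prop:key} with $\Y=\X$, and
Proposition~\ref{prop:exist}(a) give
\[
  a\preceq c\preceq d\preceq b.
\]
So $\Z=\St(\X)=(c,d)$ is defined and $\X\leqp\Z$. Since
$c=\AL(c,b)\preceq\AL(c,d)$ and $\AU(c,d)\preceq\AU(a,d)=d$,
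Lemma~\ref{lem:rules}(a) shows that $\Z$ is reliable.
Proposition~\ref{prop:exist}(c) gives $c\preceq\St^1(\Z)$, so $\Z\in\RR$
by Lemma~\ref{lem:prudent}.

\emph{$\St$ is monotone.} Keep this notation and let $\X\leqp\Y\in\RR$. By
Proposition~\ref{prop:key}, $a\preceq\lo\Y\preceq\St^1(\Y)\preceq d$. Hence
$\AU(\lo\Y,d)$ is defined and is below $\AU(a,d)=d$. That is, $d$ is a
pre-fixpoint of the upper operator of $\Y$. By
Propositions~\ref{prop:exist} and~\ref{prop:key},
\[
  c\preceq\St^1(\Y)\preceq\St^2(\Y)\preceq d,
\]
and so $\St(\X)\leqp\St(\Y)$.
\end{proof}

\citet{VBD25} also observe that, in an approximation framework, the lower
and upper operators of a reliable $\X$ are operators on cpos. For the
upper operator we showed this in the proof of
Proposition~\ref{prop:exist}(a). For the lower operator we did not need
it, but it takes one line. Its domain is the cpo $[\bot,\{\up\X\}]$. For
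$l$ in this domain, the Weak Interlattice Lub Property gives
$m=\lub_\LL\{\lo\X,l\}\preceq\up\X$, and then
$\AL(l,\up\X)\preceq\AL(m,\up\X)\preceq\up\X$ by the first step of the
proof of Proposition~\ref{prop:exist}(b).

By Theorems~\ref{thm:KT} and~\ref{thm:main}, $\St$ has a least fixpoint in
$\RR$, the \emph{well-founded fixpoint} $\WF(A)$. \citet{DV07} constructed
it by successive refinements, and \citet{VBD25} carried that construction
over to approximation frameworks. This too needs only a basic framework.

\begin{definition}[Refinement, well-founded induction]
An \emph{application refinement} of $\X$ is a $\Y$ with
$\X\leqp\Y\leqp A(\X)$. A \emph{grounding refinement} of $\X$ is a
reliable approximant $(\lo\X,u)$ with $u\in\UU$ and
$\lo\X\preceq u\preceq\up\X$. A \emph{well-founded induction} is a
sequence $(\X_i)_{i\leq\beta}$ that starts at $(\bot,\top)$, passes to a
refinement of either kind at successor ordinals, and takes least upper
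bounds in $\BB$ at limit ordinals. It is \emph{terminal} if $\X_\beta$ has
no refinement other than itself.
\end{definition}

\begin{corollary}
For an approximator $A$ on a basic framework, terminal well-founded
inductions exist, and each of them ends in $\WF(A)$.
\end{corollary}

\begin{proof}
Let $\X\in\RR$, with $a,b,c,d$ as above. We claim that every refinement
$\Y$ of $\X$ lies in $\RR$ and satisfies $\Y\leqp\St(\X)$. Both kinds of
refinement satisfy $\X\leqp\Y$ and are reliable (for the first kind,
$\Y\leqp A(\X)\leqp A(\Y)$). Hence $a\preceq c\preceq\St^1(\Y)$. For an
application refinement, the claim follows from
\[
  \lo\Y\preceq\AL(a,b)\preceq\AL(c,b)=c\preceq d
  =\AU(a,d)\preceq\AU(a,b)\preceq\up\Y.
\]
A grounding refinement $\Y=(a,u)$ lies in $\RR$ by
Lemma~\ref{lem:prudent}. Its reliability gives $\AU(a,u)\preceq u$, so
$d\preceq u$ and $\Y\leqp(c,d)$.

By the claim and Theorem~\ref{thm:main}, every member of a well-founded
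induction lies in $\RR$ and below $\WF(A)$, and the least upper bounds
needed at limit stages exist. Refining strictly for as long as possible
gives a terminal induction, since $\BB$ is a set. Now let $\X$ be the last
member of a terminal induction. As $A(\X)$ refines $\X$, we have
$A(\X)=\X$, so $c\preceq a$ and hence $c=a$. Then $\St(\X)=(a,d)$ is a
grounding refinement of $\X$, so $\St(\X)=\X$. Since $\X\leqp\WF(A)$, it
follows that $\X=\WF(A)$.
\end{proof}

\section{The Role of the Assumptions}\label{sec:assumptions}

The examples in this section are not needed for the proof. In each of
them, $\BB$ consists of the ordinary pairs $(l,u)\in\LL\times\UU$ with
$l\preceq u$, and decomposition is projection. Except in
Example~\ref{ex:C5}, $(l,u)\leqp(l',u')$ means that $l\preceq l'$ and
$u'\preceq u$, so (C1)--(C5) hold. First, Theorem~\ref{thm:main} covers
more than approximation frameworks.

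\begin{example}
Let $\LL$ be any cpo, bounded-complete or not, and let $\UU=\{\top\}$ for
a new element $\top$. This is a basic framework. For $\LL=\{\bot,x,y\}$
with $x$ and $y$ incomparable, both the Weak and the Abstract Interlattice
Lub Property fail, since $\lub_\LL\{x,y\}$ does not exist.
\end{example}

Next, neither interlattice property of a basic framework can be deleted.
Each of the following two examples violates one of them and meets all
other conditions on a basic framework.

\begin{example}[Without the Chain Interlattice Lub Property]
Let $\LL=\{0\prec1\prec\dots\prec\omega\}$ and $\UU=\{u\prec\top\}$, where
$u$ is above every finite $n$ and incomparable with $\omega$. Put
$A(n,t)=(n+1,t)$ for finite $n$, and $A(\omega,\top)=(\omega,\top)$. Then
$\St^1(0,\top)=\omega$ and $\St^2(0,\top)=u$, so $\St(0,\top)$ is
undefined.
\end{example}

\begin{example}[Without the Interlattice Glb Property]
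Let $\LL=\{\bot\prec x\}$ and $\UU=\{w,u,v,\top\}$, where $u$ and $v$ are
incomparable, $w$ and $x$ are incomparable, and both $w$ and $x$ lie below
$u$ and $v$. Put $A(\bot,t)=(x,\top)$ and $A(x,t)=(x,t)$. Then $(x,\top)$
is reliable and prudent. Its upper operator is the identity on
$\{u,v,\top\}$, which has no least fixpoint.
\end{example}

Finally, (C5) is needed even when all four interlattice properties hold.

\begin{example}[Without (C5)]\label{ex:C5}
Let $\LL=\UU=\{0\prec1\}$, and order the three pairs linearly by
$(0,1)<_p(1,1)<_p(0,0)$. Every condition on an approximation framework
holds except (C5). Let $A$ send $(0,1)$ to $(1,1)$ and the other two pairs
to $(0,0)$. Then $A$ is monotone. The lower operator of
$(\bot,\top)=(0,1)$ exchanges $0$ and $1$, so it has no fixpoint.
\end{example}

\section*{Conclusion}

The stable revision theorem for refined approximation spaces follows from
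the fact that the lower bounds between given limits form a cpo. This fact
replaces the pairs $(x,x)$ of the interval proof, and it makes the Weak
and Abstract Interlattice Lub Properties and bounded completeness
unnecessary. Given a composition poset satisfying (C1)--(C5), with a cpo
of lower bounds and a complete lattice of upper bounds, only the Chain
Interlattice Lub Property and the Interlattice Glb Property have to be
checked to obtain stable revision, the well-founded fixpoint and its
construction by refinements. We have not examined whether the results of
\citet{VBD25} comparing different approximation spaces also hold under
these weaker assumptions.

\end{document}
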